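\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\opt}[1]{\operatorname{opt}_{\mathrm{weak},\mathrm{#1},r}}
\newcommand{\ropt}[1]{\operatorname{opt}^{\mathrm{rand}}_{\mathrm{weak},\mathrm{#1},r}}
\newcommand{\rgen}{\operatorname{opt}^{\mathrm{rand}}_{\mathrm{weak}}}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{The price of bandit feedback for randomized learning of pattern-avoiding permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a learner with bandit feedback gains from knowing that a hidden permutation of length $n$ avoids a fixed pattern. In the relative position model of Feng, Geneson, Lee, and Slettnes, the learner guesses the rank of one entry among $r$ others and hears only \textit{yes} or \textit{no}. For every pattern of length at least $3$, we prove that the optimal expected number of mistakes of a randomized learner is $\Theta(n\sqrt{r/\ln r})$. The best previous upper bound was $O(nr/\ln r)$, and deterministic learners make $\Theta(nr)$ mistakes. More generally, every proper permutation class has randomized mistake bound either $\Theta(n\sqrt{r/\ln r})$ or $O(n\ln^3r)$, and we give a simple criterion that decides which.

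In the selection model, where the learner guesses the largest of $r$ entries, avoiding any pattern brings the randomized mistake bound down to $O(n\ln^2r)$. Deterministic learners still make $\Theta(nr)$ mistakes for every non-separable pattern. We also determine the randomized mistake bounds in the order and comparison models up to constant factors.
\end{abstract}

\section{Introduction}

In mistake-bounded online learning \cite{Littlestone}, an adversary asks questions about an unknown member of a family $F$, and a learner tries to answer few of them incorrectly. With strong reinforcement the learner sees each correct answer. With weak reinforcement, or \emph{bandit feedback}, it finds out only whether it was right. The ratio of the two optimal mistake bounds is the price of bandit feedback. Its worst-case value was studied for deterministic learners in \cite{AuerLong,Long,GenesonTang} and for randomized learners in \cite{FHMM}.

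Feng, Geneson, Lee, and Slettnes \cite{FGLS} introduced models in which $F$ consists of permutations of $[n]=\{1,\dots,n\}$. We use the following four, where $f\in F$ is the hidden permutation.
\begin{itemize}
\item In the \emph{relative position model} (p), a query is an input $x$ and a set $S$ of $r$ other inputs. Up to a shift by $1$, the answer is $|\{y\in S:f(y)<f(x)\}|$.
\item In the \emph{selection model} (s), a query is a set of at most $r$ inputs, and the answer is the one at which $f$ is largest.
\item In the \emph{order model} ($<$), a query is a set of $r$ inputs, and the answer is the relative order of their values.
\item In the \emph{comparison model} (c), a query is a set of $r$ pairs of inputs, and the answer gives the order of the values in each pair.
\end{itemize}
As in \cite{FGLS}, $\opt{p}(F)$ is the optimal mistake bound of a deterministic learner with bandit feedback in the first model, and similarly for the others. A superscript ``rand'' denotes the optimal worst-case expected number of mistakes of a randomized learner.

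In \cite{FGLS}, deterministic learners were analyzed in the relative position model for the set $S_{n,\pi}$ of permutations of length $n$ that avoid a pattern $\pi$. The bounds there are linear in $r$, just as they are for the set $S_n$ of all permutations. For randomized learners, Filmus, Hanneke, Mehalel, and Moran \cite{FHMM} proved the bound $O(K\ln|F|/\ln K)$ whenever each query has at most $K$ answers. Since $\ln|S_{n,\pi}|=O(n)$ by the Marcus--Tardos theorem \cite{MT}, this gives $O(nr/\ln r)$ in the first two models. All of these upper bounds use pattern avoidance only through the size of $S_{n,\pi}$. We ask whether pattern avoidance also lowers the price of bandit feedback, that is, the dependence on $r$.

For randomized learners, it does so in exactly two of the four models. In the following table $\pi$ is any fixed pattern of length at least $3$, $r$ is sufficiently large, and $n\ge4r$.
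\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Model & From \cite{FHMM} and \cite{MT} & This paper\\\hline
relative position & $O(nr/\ln r)$ & $\Theta(n\sqrt{r/\ln r})$\\
selection & $O(nr/\ln r)$ & $O(n\ln^2r)$\\
order & $O(n|S_{r,\pi}|/r)$ & $\Theta(n|S_{r,\pi}|/r)$\\
comparison & $O(n2^r/r)$ & $\Theta(n2^r/r)$
\end{tabular}
\end{center}

In Section~\ref{sec:general}, we show how to build a randomized learner from learners that predict lists of answers. Online list learning was developed by Moran, Sharon, Tsubari, and Yosebashvili \cite{MSTY}. Lists of geometrically varying sizes were used for PAC learning with bandit feedback by Hanneke, Meng, Moran, and Shaeiri \cite{HMMS}.

In Section~\ref{sec:rand}, we prove the first row of the table and extend it to a dichotomy for all proper permutation classes. The learner runs perceptrons on coarse descriptions of the permutation at many scales. The adversary uses a version of Lindstr\"om's coin-weighing construction \cite{Lindstrom}.

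In Section~\ref{sec:det}, we show that randomness is needed for this saving. In Section~\ref{sec:other}, we treat the remaining models. In the selection model we find a gap of $\Omega(r/\ln^2r)$ between deterministic and randomized learners for every non-separable pattern. Gaps of the order of the number of answers were shown in \cite{FHMM} for classes constructed for that purpose. Section~\ref{sec:future} lists some open problems.

\section{General bounds on $\rgen(F)$}\label{sec:general}

In this section $F$ is any finite family of functions from queries to answers. In each round the adversary chooses a query and its correct answer, knowing all previous guesses but not the current one. The answers must all agree with some $f\in F$. We write $\rgen(F)$ for the optimal expected mistake bound with bandit feedback against such adversaries. Our lower bounds for randomized learners hold even if $f$ must be fixed in advance.

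\begin{dfn}
An \emph{$(s,M)$-list learner} for $F$ is a deterministic algorithm that responds to each query with a list of at most $s$ answers and is then told the correct answer. It \emph{misses} if the correct answer is not on its list, and it must miss at most $M$ times on every sequence consistent with a member of $F$.
\end{dfn}

The first lemma pairs the size of each list with the number of misses of the preceding one.

\begin{lem}\label{lem:cascade}
Suppose that $F$ has $(s_j,M_j)$-list learners for $1\le j\le J$, where $M_J=0$. With $M_0=\log_2|F|$,
\[\rgen(F)\le M_0+\Big(\sum_{j=1}^J\sqrt{s_jM_{j-1}}\Big)^2.\]
\end{lem}

\begin{proof}
We may assume that $|F|>1$ and, by decreasing $J$, that $M_1,\dots,M_{J-1}>0$. Let $(p_j)$ be the probability vector proportional to $(\sqrt{s_jM_{j-1}})$. Let $V$ be the set of functions consistent with the feedback so far.

If more than half of $V$ agrees on an answer, the learner guesses that answer. A mistake then halves $V$, so these rounds contribute at most $M_0$ mistakes.

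Otherwise the learner \emph{explores}. It obtains the $J$ lists, picks list $j$ with probability $p_j$, and guesses a uniformly random member of it (or anything, if the list is empty). After \textit{yes}, it passes the query and its answer to all of the list learners. After \textit{no}, it leaves them as they were before the round.

Say that an exploring round has type $j$ if list $j$ is the first one containing the correct answer. The type is determined before the guess, and a round of type $j$ ends in \textit{yes} with probability at least $p_j/s_j$. At most $M_{j-1}$ rounds of type $j$ end in \textit{yes}. For $j\ge2$ this is because each is a miss in the sequence passed to list learner $j-1$, and for $j=1$ it is because each halves $V$. Hence, in any finite game, the expected number of rounds of type $j$ is at most $s_jM_{j-1}/p_j$. Summing over $j$ proves the lemma.
\end{proof}

\begin{remark}\label{rem:halving}
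For every real $s>1$ there is an $(s,\ln|F|/\ln s)$-list learner, which lists the answers given by more than a $1/s$ fraction of the consistent functions. If every query has at most $K\ge2$ possible answers, then Lemma~\ref{lem:cascade} with $s_1=\sqrt K$ and $s_2=K$ recovers the bound $O(K\ln|F|/\ln K)$ of \cite{FHMM}.
\end{remark}

We will build better list learners from \emph{experts}. An expert computes a list from the query and its own state. Its state changes only in an \emph{update}, in which it receives a query that it currently misses, the correct answer, and a \emph{hint} from $[B]$. The next lemma removes the hints by the cloning method of Auer and Long \cite{AuerLong}.

\begin{lem}\label{lem:experts}
Consider $E$ experts whose lists have size at most $s$. Suppose that for every $f\in F$ there are an expert and a rule for choosing its hints under which it can undergo at most $M$ updates with answers given by $f$. Then $F$ has a $(2s,\,4\ln E+4M\ln(2B))$-list learner.
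\end{lem}

\begin{proof}
Give each expert weight $1$. List each answer that is listed by experts carrying at least half of the total weight. There are at most $2s$ such answers. After a miss, replace each expert that missed by $B$ updated copies, one for each hint, each with $1/(2B)$ times its weight. The replaced experts carried more than half of the weight, so the total weight is multiplied by at most $3/4$. The copy of the right expert that always gets the right hint has weight at least $(2B)^{-M}$. After $t$ misses we therefore have $(2B)^{-M}\le E(3/4)^t$, and $\ln(4/3)>1/4$.
\end{proof}

For the lower bounds, the adversary repeats each query until the learner answers it correctly. If the answer is uniform on $s$ values given the history, this costs at least $(s-1)/2$ mistakes in expectation. The following more flexible statement uses Massey's argument relating guessing to entropy \cite{Massey}.

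\begin{lem}\label{lem:guess}
If the members of $F$ give at least $\Delta^t$ different answer vectors on some $t$ queries, then $\rgen(F)\ge t(\Delta/e-1)$.
\end{lem}

\begin{proof}
Take one function for each answer vector and choose $f$ uniformly among these. Ask the queries in turn, repeating each until the learner is right. By averaging, it suffices to consider a deterministic learner that makes finitely many mistakes. Let $G_i$ be the number of guesses it uses on query $i$. The vector $(G_1,\dots,G_t)$ determines the whole transcript, and hence the answer vector. A positive integer random variable with mean $\mu$ has entropy at most that of the geometric distribution with mean $\mu$, which is at most $\ln(e\mu)$. Thus
\[t\ln\Delta\le\sum_iH(G_i)\le\sum_i\ln(e\,\EE G_i)\le t\ln\Big(\frac et\sum_i\EE G_i\Big).\]
The number of mistakes is $\sum_iG_i-t$.
\end{proof}

\section{Bounds on $\ropt{p}(\CC_n)$}\label{sec:rand}

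A \emph{permutation class} $\CC$ is a set of permutations closed under taking patterns. It is \emph{proper} if it omits some permutation. We consider only infinite classes and write $\CC_n=\CC\cap S_n$. From now on, implied constants may depend on the class or the forbidden pattern, but not on $n$ or $r$.

\begin{dfn}
A \emph{cut} of a permutation $f$ is a set $\{y:f(y)<t\}$. A class \emph{has long alternations} if there is no $d$ such that every cut of every member is a union of at most $d$ intervals.
\end{dfn}

\subsection{Upper bounds}

A $0$-$1$ matrix avoids $\pi$ if none of its $|\pi|\times|\pi|$ submatrices has ones in all the places where the permutation matrix of $\pi$ does. We use the following theorem of Marcus and Tardos, whose second part rests on an argument of Klazar.

\begin{thm}[\cite{MT,Klazar}]\label{thm:MT}
For each permutation $\pi$ there are constants $c$ and $C$ such that every $m\times m$ $0$-$1$ matrix avoiding $\pi$ has at most $cm$ ones, and there are at most $C^m$ such matrices. In particular, $|S_{n,\pi}|\le C^n$.
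\end{thm}

For an integer $b\in[n]$, put $m=\lceil n/b\rceil\le2n/b$ and $\rho_f(y)=\lceil f(y)/b\rceil\in[m]$. Given a partition of $[n]$ into intervals, its \emph{incidence matrix} records which values $\rho_f$ takes on each interval. If $f$ avoids $\pi$, then so does this matrix, because an occurrence of $\pi$ in the matrix gives one in $f$ by choosing an entry of $f$ for each of its ones. Padding the matrix with zero rows and columns preserves avoidance. The next lemma is a simple instance of the sparse griddings used in \cite{GM,BKO}.

\begin{lem}\label{lem:grid}
Let $D=\lfloor c\rfloor+1$. For every $f\in S_{n,\pi}$ and $b\in[n]$, there is a partition of $[n]$ into at most $m$ intervals, on each of which $\rho_f$ takes at most $D$ values.
\end{lem}

\begin{proof}
Choose the intervals from left to right, each as long as possible. On each of them except perhaps the last, $\rho_f$ takes exactly $D$ values. If there were more than $m$ intervals, the first $m$ would give an $m\times m$ matrix that avoids $\pi$ and has $Dm>cm$ ones.
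\end{proof}

\begin{lem}\label{lem:ranklist}
In the relative position model, for every $b\in[n]$, the family $S_{n,\pi}$ has a $(10Db,M)$-list learner with
\[M=O\Big(\frac{nr}{b^2}+\frac nb\ln(2b)\Big).\]
\end{lem}

\begin{proof}
We take one expert for each partition and incidence matrix that arise in Lemma~\ref{lem:grid}. There are at most $\sum_{i\le m}\binom ni\le(eb)^m$ partitions, so by Theorem~\ref{thm:MT} the number of experts is $E\le(Ceb)^m$. An expert assigns to each input $y$ a set $R(y)$ of at most $D$ candidates for $\rho_f(y)$.

Let $\Omega=\{(y,u):y\in[n],\ u\in R(y)\}$. The state of the expert is a vector $w\in\mathbb R^\Omega$, initially $0$. Given a query $(x,S)$ and $v\in R(x)$, let $a_v$ be the indicator vector of $\{(y,u)\in\Omega:y\in S,\ u<v\}$. Note that $\|a_v\|^2\le Dr$. The expert lists every integer within distance $2b$ of $\langle a_v,w\rangle$ for some $v\in R(x)$, so its list has size at most $D(4b+1)\le5Db$.

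A hint names an element $v$ of $R(x)$, so $B=D$. On an update with correct answer $N$, the expert takes the perceptron step
\[w\leftarrow w+\frac{\sigma b}{Dr}\,a_v,\qquad\text{where }\sigma=\operatorname{sign}(N-\langle a_v,w\rangle).\]

Fix $f$, take the expert that arises from $f$, and always give the hint $v=\rho_f(x)$. We bound the number of updates as in Novikoff's analysis of the perceptron \cite{Novikoff}. Let $z\in\mathbb R^\Omega$ be the indicator vector of $\{(y,\rho_f(y)):y\in[n]\}$, so that $\|z\|^2=n$. The number $\langle a_v,z\rangle$ counts the $y\in S$ with $\rho_f(y)<\rho_f(x)$. Fewer than $b$ inputs other than $x$ have $\rho_f(y)=\rho_f(x)$, so $|N-\langle a_v,z\rangle|<b$. At an update we have $|N-\langle a_v,w\rangle|>2b$, and thus $\sigma\langle a_v,z-w\rangle>b$. The update therefore decreases $\|z-w\|^2$ by at least
\[2\cdot\frac b{Dr}\cdot b-\Big(\frac b{Dr}\Big)^2Dr=\frac{b^2}{Dr}.\]
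So there are at most $Dnr/b^2$ updates, and Lemma~\ref{lem:experts} applies.
\end{proof}

Remark~\ref{rem:halving} gives very short lists that miss $O(n/\ln r)$ times. The lists of Lemma~\ref{lem:ranklist} start to do better at $b\approx\sqrt{r\ln r}$, and the product of these two quantities is our bound.

\begin{thm}\label{thm:upper}
For every proper class $\CC$ and all $n>r\ge2$, $\ropt{p}(\CC_n)=O(n\sqrt{r/\ln r})$.
\end{thm}

\begin{proof}
We have $\CC_n\subseteq S_{n,\pi}$ for a fixed $\pi$, so $M_0=O(n)$. Let $b_i=2^i\lceil\sqrt{r\ln r}\,\rceil$, and let $I\ge0$ be the largest index with $b_I\le r$. Apply Lemma~\ref{lem:cascade} to the following list learners, in this order:
\begin{itemize}
\item the learner of Remark~\ref{rem:halving} with $s=r^{1/4}$, which misses $O(n/\ln r)$ times;
\item the learners of Lemma~\ref{lem:ranklist} with $b=b_0,\dots,b_I$;
\item the learner that lists all $r+1\le2b_I$ answers.
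\end{itemize}
The first two products $s_jM_{j-1}$ are $O(r^{1/4}n)$ and $O(\sqrt{r\ln r}\cdot n/\ln r)$. The others are $O(nr/b_i+n\ln r)$ for $0\le i\le I$. Since the $b_i$ grow geometrically and $I=O(\ln r)$,
\[\sum_j\sqrt{s_jM_{j-1}}=O\Big(\sqrt n\,\big(r^{1/8}+(r/\ln r)^{1/4}+(\ln r)^{3/2}\big)\Big)=O\big(\sqrt n\,(r/\ln r)^{1/4}\big).\qedhere\]
\end{proof}

Without long alternations, the learner can do much better.

\begin{thm}\label{thm:short}
If $\CC$ is a proper class without long alternations, then $\ropt{p}(\CC_n)=O(n\ln^3r)$ for all $n>r\ge2$.
\end{thm}

\begin{proof}
Suppose that every cut is a union of at most $d$ intervals, and fix $b\in[n]$. If $\rho_f(y)\ne\rho_f(y+1)$, then one of the $m$ cuts $\{\rho_f\le v\}$ separates $y$ from $y+1$. So there are at most $2dm$ such places $y$, and they can be chosen in at most $(eb)^{2dm}$ ways. They split $[n]$ into at most $2dm+1$ intervals, whose incidence matrix determines $\rho_f$. By Theorem~\ref{thm:MT}, there are at most $(eb)^{2dm}C^{2dm+1}$ functions $\rho_f$ with $f\in\CC_n$.

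An expert that knows $\rho_f$ can list $b$ consecutive integers that always include the answer. Lemma~\ref{lem:experts} therefore gives a $(2b,O((n/b)\ln(2b)))$-list learner. Use these learners in Lemma~\ref{lem:cascade} for all powers of two $b\le r$, followed by the list of all answers. There are $O(\ln r)$ products $s_jM_{j-1}$, and each is $O(n\ln r)$.
\end{proof}

\subsection{Lower bounds}

We first show that long alternations let the adversary simulate a coin-weighing problem.

\begin{lem}\label{lem:cube}
If $|\pi|\ge3$, then the class of $\pi$-avoiding permutations has long alternations. If a class $\CC$ has long alternations, then for every $n$ there is $x\in\{1,n\}$ such that every subset of $[n]\setminus\{x\}$ equals $\{y:f(y)<f(x)\}$ for some $f\in\CC_n$.
\end{lem}

\begin{proof}
The permutation $m+1,1,m+2,2,\dots,2m,m$ avoids $321$. The permutation $m+1,m,m+2,m-1,\dots,2m,1$ avoids $132$, since each entry is a new maximum or a new minimum. Both have a cut with $m$ maximal intervals, and so do their images under reversal and complementation. These symmetries take $321$ and $132$ to all patterns of length $3$, and $\pi$ contains one of those.

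For the second statement, take a cut $\{y:g(y)<g(x_0)\}$ of some $g\in\CC$ with at least $2n$ maximal intervals. At least $n$ of them lie on one side of $x_0$. On that side we can find $n-1$ successive pairs of inputs, each with one input in the cut and one outside it. Keeping $x_0$ and one input from each pair gives the required members of $\CC_n$.
\end{proof}

With $x$ as in Lemma~\ref{lem:cube}, call $y$ \emph{low} if $f(y)<f(x)$. The set of low inputs can be chosen freely, and the query $(x,S)$ asks how many inputs in $S$ are low. The next lemma is Lindstr\"om's M\"obius function construction \cite{Lindstrom} with the heaviest coins repeated. See \cite{Bshouty} for related constructions.

\begin{lem}\label{lem:coins}
For every $k\ge1$ there are a set $X$ with $|X|\le k2^{k+1}$ and subsets $Q_T\subseteq X$, indexed by $T\subseteq[k]$, such that the vector $(|U\cap Q_T|)_{T\subseteq[k]}$ takes at least $\big((k+1)2^{k/2-1}\big)^{2^k}$ values as $U$ ranges over the subsets of $X$.
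\end{lem}

\begin{proof}
The elements of $X$ are called coins. Each coin has a \emph{type} $A\subseteq[k]$ and a family $\mathcal B$ of sets $B\subseteq A$ with $|A\setminus B|$ even. Its \emph{weight} is $|\mathcal B|$, and it belongs to $Q_T$ exactly when $T\cap A\in\mathcal B$.

For $A\ne\emptyset$, every weight from $1$ to $2^{|A|-1}$ is available. Take one coin of type $A$ with weight $2^i$ for each $0\le i\le|A|-2$, and $k$ coins with weight $2^{|A|-1}$. For $A=\emptyset$, take $k$ coins with weight $1$. There are at most $2k$ coins of each type $A$, and their subsets have at least $(k+1)2^{|A|-1}$ different total weights. Fix one subset for each total weight, and consider the sets $U$ formed by choosing one of these subsets for every type. Their number is at least
\[\prod_{A\subseteq[k]}(k+1)2^{|A|-1}=\big((k+1)2^{k/2-1}\big)^{2^k}.\]

It remains to recover such a set $U$ from the numbers $|U\cap Q_T|$. Consider the sum
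\[\sum_{T\subseteq A}(-1)^{|A\setminus T|}\,|U\cap Q_T|.\]
A coin in $U$ of type $A$ contributes its weight. A coin of type $A'\not\supseteq A$ contributes $0$, since toggling a fixed element of $A\setminus A'$ in $T$ changes the sign but not whether the coin is in $Q_T$. So once we know the coins of $U$ whose types strictly contain $A$, the sum determines the total weight of its coins of type $A$, and hence those coins. Downward induction on $|A|$ recovers $U$.
\end{proof}

\begin{thm}\label{thm:lower}
If $\CC$ has long alternations, $r$ is sufficiently large, and $n\ge4r$, then $\ropt{p}(\CC_n)=\Omega(n\sqrt{r/\ln r})$, with an absolute implied constant.
\end{thm}

\begin{proof}
Let $k$ be the largest integer with $k2^{k+1}\le r$. Then $2^k=\Theta(r/\ln r)$, and $\Delta=(k+1)2^{k/2-1}$ is $\Theta(\sqrt{r\ln r})$. Take $x$ from Lemma~\ref{lem:cube} and reserve $r$ other inputs that will never be low. The remaining inputs contain $\ell\ge n/(2r)$ disjoint blocks of size $r$. Put a copy of the coins of Lemma~\ref{lem:coins} in each block, and pad each set $Q_T$ to size $r$ with reserved inputs. This gives $t=\ell2^k$ queries with at least $\Delta^t$ answer vectors. Since $t=\Omega(n/\ln r)$, Lemma~\ref{lem:guess} gives the result.
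\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:short}, and \ref{thm:lower} together give our main result.

\begin{thm}\label{thm:main}
Let $\CC$ be a proper class, let $r$ be sufficiently large, and let $n\ge4r$. Then
\[\ropt{p}(\CC_n)=\begin{cases}\Theta\big(n\sqrt{r/\ln r}\big)&\text{if $\CC$ has long alternations,}\\ O(n\ln^3r)&\text{otherwise.}\end{cases}\]
In particular, $\ropt{p}(S_{n,\pi})=\Theta(n\sqrt{r/\ln r})$ whenever $|\pi|\ge3$.
\end{thm}

\begin{remark}
In the first case, the optimal expected mistake bound with strong reinforcement is $\Theta(n)$. The upper bound is $\log_2|\CC_n|$. For the lower bound, make each unreserved input low independently with probability $1/2$, and query it together with $r-1$ reserved inputs. So the price of bandit feedback is $\Theta(\sqrt{r/\ln r})$.

For $S_n$ the price is $\Omega(r/\ln r)$ when $r\ge2$ and $n\ge2r+2$. To see this, choose the rank of $f(i)$ among $f(1),\dots,f(i)$ uniformly from $[(r+1)^{d_i}]$, where $d_i=\lfloor\log_{r+1}i\rfloor$, independently for each $i$. For $i=1,2,\dots,n$, the adversary runs an $(r+1)$-ary search for this rank. Each of its $d_i$ queries has a uniform answer and costs at least $r/2$ expected mistakes. The total is $\Omega(rn\ln n/\ln r)$, compared with at most $\log_2n!$ under strong reinforcement.
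\end{remark}

\section{Bounds on $\opt{p}(\CC_n)$}\label{sec:det}

A lower bound of $(1-o(1))rn\ln(|\pi|-1)$ on $\opt{p}(S_{n,\pi})$ is stated in \cite[Section~5.4]{FGLS}. The argument there applies an estimate for large non-decreasing families to a family that is only known to have $|\pi|-1$ members, and a family of that size allows at most $|\pi|-2$ mistakes for any $r$. We therefore give an independent proof that the order of growth is $rn$. It does not recover the constant $\ln(|\pi|-1)$.

We need a weak anti-concentration estimate. Sharper results of this kind appear in \cite{RY}.

\begin{lem}\label{lem:moment}
Let $\varepsilon=1/1024$ and $N\ge q\ge1$, and let $V\subseteq\{\pm1\}^N$ satisfy $|V|\ge2^Ne^{-\varepsilon N}$. Choose a $q$-element set $I\subseteq[N]$ and signs $s\in\{\pm1\}^I$ uniformly at random. Let $X(u)=|\{i\in I:u_i=s_i\}|$, and let $P(j)$ be the fraction of $u\in V$ with $X(u)=j$. Then $\EE\sum_jP(j)^4=O(q^{-3/2})$.
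\end{lem}

\begin{proof}
The expectation is the probability that $X(u^1)=\dots=X(u^4)$ for independent uniform $u^1,\dots,u^4\in V$. For $a\in[3]$, let $J_a$ be the set of coordinates at which $u^a$ differs from all three other vectors. These sets are disjoint. If the four vectors were uniform on the whole cube, each coordinate would lie in $J_a$ with probability $1/8$, and Hoeffding's inequality \cite{Hoeffding} would give $\PP(|J_a|<N/16)\le e^{-N/128}$. For vectors from $V$, this probability is thus at most $e^{4\varepsilon N-N/128}=e^{-N/256}$. If $|J_a|\ge N/16$, then Hoeffding's inequality for sampling without replacement gives $\PP(|I\cap J_a|<q/32)\le e^{-q/512}$.

Now fix the vectors and $I$ with $|I\cap J_a|\ge q/32$ for all $a$, and fix the signs outside $J_1\cup J_2\cup J_3$. Then $X(u^a)-X(u^4)$ is a constant plus $\sum_{i\in I\cap J_a}u^a_is_i$. These three sums are independent, and a sum of $\ell$ independent uniform signs takes any given value with probability at most $\ell^{-1/2}$. So all three differences vanish with probability at most $(32/q)^{3/2}$.
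\end{proof}

The adversary will play about $r/2$ coin-weighing games at once, arranged so that each guess makes only a constant amount of progress in all of them together.

\begin{thm}\label{thm:det}
Let $\CC$ be a proper class with long alternations. For all sufficiently large $r$ and all $n\ge n_0(r)$, $\opt{p}(\CC_n)=\Theta(rn)$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:MT} and the bound $\opt{p}(F)\le(r+1)\ln|F|$ of \cite{FGLS}.

For the lower bound, let $q=\lfloor r/2\rfloor$ and $N=\lfloor n/3\rfloor$, and take $x$ from Lemma~\ref{lem:cube}. For large $n$ we have $N\ge q$, and there is room for the following inputs besides $x$. We specify which of them are low in terms of a pair $(\theta,u)\in[q]\times\{\pm1\}^N$.
\begin{itemize}
\item For $i\in[N]$ and $\sigma\in\{\pm1\}$, an input $y_{i,\sigma}$ that is low exactly when $u_i=\sigma$.
\item For each function $h:[q]\to[q]$ and each $j\in[q]$, an input $z_{h,j}$ that is low exactly when $j\le h(\theta)$.
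\item One padding input that is never low.
\end{itemize}
Each pair $(\theta,u)$ is realized by a member of $\CC_n$. A choice of $(I,s,h)$ gives a query consisting of the $y_{i,s_i}$ for $i\in I$, the $z_{h,j}$ for $j\in[q]$, and the padding input if $r$ is odd. Its answer is $h(\theta)+X(u)$.

The adversary always says \textit{no}. Let $V_\theta$ be the set of $u$ for which $(\theta,u)$ is consistent with the feedback so far, and call $\theta$ \emph{active} if $|V_\theta|\ge2^Ne^{-\varepsilon N}$. While some $\theta$ is active, the adversary chooses its query as follows.

Summing Lemma~\ref{lem:moment} over the at most $q$ active values of $\theta$, we find $(I,s)$ such that the corresponding distributions $P_\theta$ satisfy $\sum_\theta\sum_jP_\theta(j)^4=O(q^{-1/2})$. In particular $P_\theta(j)\le\delta$ for all active $\theta$ and all $j$, where $\delta=O(q^{-1/8})$. Next choose $h$ uniformly at random. For a guess $g\in\{0,\dots,r\}$, let
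\[Z_g=\sum_{\theta\text{ active}}P_\theta(g-h(\theta)).\]
The terms are independent, lie in $[0,\delta]$, and each have mean at most $1/q$. Hence $\EE e^{Z_g/\delta}\le e^{(e-1)/\delta}$ and $\PP(Z_g>2)\le e^{-(3-e)/\delta}$. For large $r$ this is less than $1/(r+1)$, and also $\delta\le1/2$. The adversary can therefore fix $h$ with $Z_g\le2$ for every $g$.

If the learner guesses $g$, then each active $V_\theta$ loses a fraction $P_\theta(g-h(\theta))\le1/2$ of its elements. So the answer \textit{no} is consistent. Since $-\ln(1-p)\le2p$ for $0\le p\le1/2$, the numbers $\ln|V_\theta|$ for active $\theta$ decrease by at most $4$ in total. Each of the $q$ numbers must decrease by more than $\varepsilon N$ before its $\theta$ becomes inactive. The game therefore lasts at least $\varepsilon qN/4=\Omega(rn)$ rounds.
\end{proof}

\section{Bounds for the other permutation models}\label{sec:other}

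\subsection{The Selection Model}

In this model, lists of size $O(b)$ need to miss only $O(n/b)$ times, however large the queries are.

\begin{lem}\label{lem:maxlist}
In the selection model, for every $r$ and every $b\in[n]$, the family $S_{n,\pi}$ has an $(O(b),O(n/b))$-list learner.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:grid} to $f^{-1}$, which avoids $\pi^{-1}$. The inputs are then divided into $m$ fixed blocks of size at most $b$, and the values of $f$ into at most $m$ intervals, which we call \emph{levels}. The inputs with values in any one level lie in at most $D$ blocks. Take one expert for each of the at most $C^m$ incidence matrices that arise.

A \emph{cell} of an expert is a pair $(y,u)$ such that its matrix has a one for level $u$ and the block of $y$. Each level has at most $Db$ cells. Given a query $S$, the expert scans the levels from the highest down, and in each it collects all remaining cells $(y,u)$ with $y\in S$. It stops when it finishes a level with at least $b$ cells collected in total, or when the levels run out. It lists the inputs of the collected cells, of which there are at most $(D+1)b$. On an update it deletes the collected cells. No hints are needed.

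Fix $f$ and its expert, and call $(y,u)$ \emph{true} if $f(y)$ lies in level $u$. We claim that no true cell is ever deleted and that each update deletes at least $b$ cells. Suppose that all true cells remain and that the maximizer $y^*$ of $f$ on $S$ is not listed. Then the level of $f(y^*)$ was not scanned. So the scan stopped with at least $b$ cells, all in levels strictly above $f(y^*)$, and none of these cells is true. This proves the claim by induction. As there are at most $Dbm$ cells, there are at most $Dm$ updates. Now apply Lemma~\ref{lem:experts} with $B=1$.
\end{proof}

\begin{thm}\label{thm:selrand}
For every $\pi$ and all $n\ge r\ge2$, $\ropt{s}(S_{n,\pi})=O(n\ln^2r)$. If $\pi$ contains $132$ or $231$, then also $\ropt{s}(S_{n,\pi})=\Omega(n\ln r)$.
\end{thm}

\begin{proof}
For the upper bound, use Lemma~\ref{lem:cascade} with the learners of Lemma~\ref{lem:maxlist} for all powers of two $b\le r$, followed by the list of all answers. There are $O(\ln r)$ products $s_jM_{j-1}$, and each is $O(n)$.

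For the lower bound, we may assume by reversal that $\pi$ contains $231$. Generate a $231$-avoiding permutation of length $s$ as follows. Put the largest value in a uniformly random position, give the smallest values to the positions on its left, and order the two sides independently by the same rule. The adversary queries all $s$ inputs until the learner is right, and then recurses on the two sides. This forces at least $T(s)$ expected mistakes, where $T(0)=0$ and
\[T(s)=\frac{s-1}2+\frac2s\sum_{i<s}T(i).\]
This is the quicksort recurrence with its costs halved, so $T(s)=(s+1)\sum_{i\le s}1/i-2s$. A direct sum of $\lfloor n/r\rfloor$ independent copies with $s=r$, padded with an increasing permutation, avoids $231$ and gives the bound.
\end{proof}

A permutation is \emph{separable} if it can be built from single entries by direct sums and skew sums. Patterns of separable permutations are separable, so a separable permutation avoids every non-separable pattern.

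\begin{thm}\label{thm:seldet}
If $\pi$ is not separable, then $\opt{s}(S_{n,\pi})=\Theta(rn)$ for all $r\ge2$ and $n\ge n_0(r)$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:MT} and the bound $\opt{s}(F)\le r\ln|F|$ of \cite{FGLS}. For the lower bound, define an \emph{$(n,r,T)$-strategy} to be an adversary strategy on $n$ inputs, with queries of size at most $r$, that says \textit{no} for $T$ rounds and remains consistent with a separable permutation whatever the learner guesses. There is a $(2,2,1)$-strategy. We claim that an $(n,r,T)$-strategy gives a $(Kn,2r,(2K-1)T)$-strategy for every $K\ge1$.

Divide the inputs into $K$ consecutive blocks of size $n$. While at least two blocks remain, start new copies of the given strategy on the leftmost and the rightmost remaining blocks. In each round, ask the union of their current queries, say \textit{no}, and advance the copy whose block contains the guess. When one copy has completed $T$ rounds, declare the \emph{other} block to be the winner. Finish the winner's copy using its own queries alone, and order the winner by a separable permutation consistent with that copy. Place the winner above all other remaining blocks and remove it. This phase takes $2T$ rounds.

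Every guess in the winner was wrong, since it was not the maximizer of the winner's part of the query. Every guess in the losing block was wrong, since the query also contained an input of the winner. Thus the phase puts no constraint on the order within the losing block, which can be used again. When one block remains, play $T$ more rounds on it. Each winner lies at one end of the remaining blocks and above them, so the resulting permutation is separable. This proves the claim.

Let $d=\lfloor\log_2r\rfloor$, and apply the claim with $K=2,4,\dots,2^{d-1}$ in turn. We obtain an $(n_0,2^d,T)$-strategy with
\[\frac T{n_0}=\frac12\prod_{i=1}^{d-1}(2-2^{-i})\ge2^{d-3}\ge\frac r{16}.\]
For $n\ge n_0$, play it successively on $\lfloor n/n_0\rfloor$ blocks of a direct sum. This forces at least $rn/32$ mistakes.
\end{proof}

\subsection{The Order and Comparison Models}

In the last two models, the general bound of \cite{FHMM} cannot be improved.

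\begin{thm}
If $|\pi|\ge3$, $r$ is sufficiently large, and $n>r$, then
\[\ropt{<}(S_{n,\pi})=\Theta\Big(\frac{n|S_{r,\pi}|}r\Big)\qquad\text{and}\qquad\ropt{c}(S_{n,\pi})=\Theta\Big(\frac{n2^r}r\Big).\]
\end{thm}

\begin{proof}
A query has at most $K=|S_{r,\pi}|$ possible answers in the order model, and at most $K=2^r$ in the comparison model. Since $|S_{r,\pi}|$ is at least the $r$th Catalan number, $\ln K=\Omega(r)$ in both cases. Remark~\ref{rem:halving} and Theorem~\ref{thm:MT} give the upper bounds.

No permutation is both a nontrivial direct sum and a nontrivial skew sum, so the $\pi$-avoiding permutations are closed under one of these operations. Hence $\lfloor n/r\rfloor$ disjoint intervals of $r$ inputs can carry arbitrary patterns from $S_{r,\pi}$. In the comparison model, take $x$ from Lemma~\ref{lem:cube} and form $\lfloor(n-1)/r\rfloor$ disjoint sets of $r$ pairs $(x,y)$. Their answers can also be prescribed arbitrarily. In both cases, Lemma~\ref{lem:guess} with $\Delta=K$ gives the lower bound.
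\end{proof}

\section{Future Work}\label{sec:future}

The bounds in Theorem~\ref{thm:selrand} differ by a factor of $\ln r$, and we do not know which is closer to the truth. Our list learners make no use of the rounds that end in \textit{no}, so there may be room to improve the upper bound. Theorem~\ref{thm:seldet} says nothing about separable patterns. Is $\opt{s}(S_{n,\pi})\le nr^{o(1)}$ for every separable $\pi$?

Theorem~\ref{thm:main} determines the dependence on $n$ and $r$, but not the dependence on $\pi$. It would be interesting to relate the implied constant to the Stanley--Wilf limit of $\pi$. Our learners keep exponentially many experts, and we do not know whether the same bounds can be reached in polynomial time.

Finally, \cite{FGLS} also defines a delayed relative position model, in which the inputs of $S$ arrive one at a time. The lists of Lemma~\ref{lem:ranklist} depend on the whole of $S$, so our method does not apply there. What is the randomized mistake bound for $S_{n,\pi}$ in that model?

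\end{document}
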